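# Monotone Layerwise State Learning from a Scrambled Warm Start Takes $N^{(1/2+o(1))N}$ Local Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Layerwise training grows a quantum neural network (QNN) by freezing the existing circuit and appending a layer that does not increase the loss. Zhang, Zhu, Jing and Wang showed that, when an unknown $N$-qubit state is learnt, a high-fidelity initial state is an approximate local minimum with probability exponentially close to one. In this paper, we determine how many layers it takes to leave this trap. The initial state is the output of a sufficiently deep random circuit, the target is uniformly random at a fixed overlap with it, and each appended layer has light cones of at most $w$ qubits, where $2\le w=o(N)$. We prove that, with high probability, the least number of layers that monotonically gain a constant amount of fidelity is

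$$(N/w)^{(1/2+o(1))N}.$$

This is superpolynomial in the Hilbert space dimension, although $\mathcal O(2^N)$ gates suffice if the loss may increase. The lower bound allows exact arithmetic and full knowledge of the target. It also holds for targets that differ from the output of a polynomial-size random circuit only by one rotation of its input. The matching construction works for every initial state, so the exponent cannot be improved.

## 1 Introduction

Quantum state learning asks a parameterized circuit to reproduce a target state. Randomly initialized deep QNNs have barren plateaus [2], which has motivated good initial guesses and methods that grow the circuit during training [3, 4].

Zhang, Zhu, Jing and Wang [1] analyzed these strategies using the ensemble of all targets with a given overlap with the current output. For $M$ parameters with bounded generators, they bounded the probability that the current point is not a local minimum at precision $\epsilon$ by $\mathcal O(2^{-N}M^2/\epsilon^2)$. They concluded that appended layers make no effective progress, and compared the cost of learning without prior information to that of tomography.

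Their theorem concerns one point of a landscape chosen independently of the target. It is uninformative at precision below $2^{-N/2}$. It also cannot simply be iterated, because each update is correlated with the unknown part of the target. This leaves open whether many exponentially small improvements can add up to an escape. Counting circuits cannot give a lower bound beyond $\mathcal O(2^N)$, since that many gates connect any two states [5].

We show that escape is possible and find its cost. Our contributions, for a fixed initial overlap and layers of width $2\le w=o(N)$, are as follows.

- We prove that a scrambled warm start gains only $2^{-N+o(N)}$ in fidelity during the first $(N/w)^{(1/2-o(1))N}$ appended layers, provided the loss never exceeds its initial value. With high probability this holds for all choices of layers simultaneously.
- For every warm start and most targets in the ensemble of [1], we construct $(N/w)^{(1/2+o(1))N}$ layers along which the fidelity increases strictly to at least $1-1/N$.
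- If the loss may exceed its initial value by $2^{-aN}$, with $0<a\le1$, we show that the exponent $1/2$ becomes $a/2$ in both bounds.

### 1.1 Related works

Campos and coauthors found failures of layerwise training for specific targets and ansatzes [6, 7]. Mhiri et al. [8] bound loss variances near a warm start. These works do not bound the length of arbitrary sequences of improving layers.

The closest quantitative results come from ground space traversal. The traversal lemma of Gharibian and Sikora [9] implies that local gates need $\Omega(\eta^{-1/2})$ steps to connect two locally orthogonal states while leaking at most $\eta$ from their span. Gharibian and Rudolph [10] follow any path with bounded Lipschitz constant to accuracy $\varepsilon$ using $\mathcal O((N^24^N/\varepsilon)^{2N})$ two-qubit gates. At accuracy $2^{-\Theta(N)}$, these bounds have the forms $2^{\Omega(N)}$ and $2^{\mathcal O(N^2)}$. For our problem with two-qubit gates, the answer is $2^{\Theta(N\log N)}$, and we obtain the leading constant. Jean [11] studies a related path complexity in sub-Riemannian geometry.

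Several of our tools are known. We use ordered products of exponentials in the manner of Fer [12] and Wei and Norman [13], the doubling trick of Arrighi, Nesme and Werner [14], and the moment method for designs [15]. The four-rotation identity is due to Clinton, Bausch and Cubitt [16], and is applied recursively to Pauli strings in [16, 10]. Selecting generators by their gradients comes from [4].

The new ingredients are a weighted estimate that confines a long circuit to one fixed ansatz, the subdivision of angles at every level of the recursion, and a selection order that preserves the fidelity.

## 2 Quantum computing basics and notations

Let $d=2^N$ and $\tau(A)=\operatorname{tr}A/d$. Logarithms are in base two, and $\|\cdot\|$ denotes the operator norm. The weight $|P|$ of a Pauli string $P$ is its number of non-identity factors. We call $e^{-i\vartheta P}$ a rotation about $P$ by the angle $\vartheta$.

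Fix an integer $w\ge2$. For $A=\sum_Pc_PP$, $\lambda\ge1$ and $\alpha\ge0$, define

$$
\beta(A)=\Big(\sum_{P\ne I}|c_P|^2\Big)^{1/2},\qquad
|A|_\lambda=\sum_P|c_P|\,\lambda^{|P|/(w+1)},\qquad
[A]_\alpha=\sum_{P\ne I}|c_P|\,|P|^\alpha .
$$

We have $\beta(A)\le\|A\|\le|A|_1$, and $\beta(W)^2=1-|\tau(W)|^2$ for unitary $W$. The norm $|\cdot|_\lambda$ is submultiplicative because weights are subadditive. Since $x\le2^x$,

$$
[A]_\alpha\le(w+1)^\alpha\,|A|_{2^\alpha}. \tag{1}
$$

### 2.1 Framework of layerwise training

Fix $p\in(0,1)$ and put $q=\sqrt{1-p^2}$. The warm start $|\psi^*\rangle$ and the target $|\phi\rangle$ satisfy $\langle\phi|\psi^*\rangle=p$. The fidelity is $F(\psi)=|\langle\phi|\psi\rangle|^2$, and the loss is $1-F$. Implicit constants may depend on $p$, and $N$ is sufficiently large.

A **layer of width $w$** is a circuit $B$ of at most $N^2$ two-qubit gates with light cones of size at most $w$. That is, for each qubit $i$, some set of at most $w$ qubits containing $i$ supports $BOB^\dagger$ for every operator $O$ on $i$. No geometry is assumed. A depth-$D$ circuit has width at most $2D$ on a line and at most $2^D$ in general.

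A **run** is a sequence

$$|\psi_t\rangle=B_t\cdots B_1|\psi^*\rangle,\qquad 0\le t\le T,$$

where each $B_t$ is a layer of width $w$. The layers may depend arbitrarily on both states. A run is **monotone** if $F(\psi_t)$ is non-decreasing. It is **$\eta$-admissible** if

$$F(\psi_t)\ge p^2-\eta\quad\text{for all }t.$$

Monotone runs are $\eta$-admissible for every $\eta\ge0$. Nothing is required of the states inside a layer.

Globally optimizing each new layer over a family containing the identity gives a monotone run. So does any descent method initialized at the identity. Retraining a final window is also covered: on a line, replacing one window of depth at most $D$ by another applies a layer of width $4D$. Retraining the whole circuit, as in [4], is not covered.

## 3 Statistical characterization of layerwise state learning

We introduce the ensembles in Section 3.1, state the lower bound in Section 3.2, and give the matching construction in Section 3.3.

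### 3.1 Ensembles of the warm start and the target state

The ensemble $\mathbb T$ of [1] consists of the targets $|\phi\rangle=p|\psi^*\rangle+q|\psi^\perp\rangle$, where $|\psi^\perp\rangle$ is Haar-random in the orthogonal complement of $|\psi^*\rangle$.

Call a random unitary $C$ **scrambling** if it is an approximate unitary $2N^3$-design with diamond-norm error at most $d^{-N^3}$. Haar-random unitaries qualify. So do local random circuits of sufficiently large polynomial size, since $\operatorname{poly}(N,m,\log(1/\varepsilon))$ Haar-random gates on random neighbouring pairs form an $\varepsilon$-approximate $m$-design [17]. We take

$$
|\psi^*\rangle=C|0^N\rangle,\qquad
|\phi\rangle=C|v\rangle,\qquad
|v\rangle=(p|0\rangle+q|1\rangle)\otimes|0^{N-1}\rangle, \tag{2}
$$

with $C$ scrambling. This includes two cases.

**(E1) Unknown targets.** The warm start is $C_0|0^N\rangle$ with $C_0$ scrambling, and the target is drawn from $\mathbb T$. To obtain (2), let $C=C_0(1\oplus U)$, with $U$ Haar-random on the complement of $|0^N\rangle$. Multiplication by an independent unitary does not increase the design error.

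**(E2) Realizable targets.** The unitary $C$ is a polynomial-size scrambling circuit. The target is produced by the same circuit after one $R_y$ rotation of its input.

### 3.2 Superexponentially long trapping

The following lemma is the only probabilistic input to the lower bound.

**Lemma 1.** *Let $g=N^2/\sqrt d$. With probability at least $1-2^{-N^3}$, the pair (2) satisfies*

$$
\big|\langle\phi|W|\psi^*\rangle-p\,\tau(W)\big|\le g \tag{3}
$$

*for every circuit $W$ of at most $N^2$ two-qubit gates.*

**Theorem 2.** *Fix $a\in(0,1]$ and let $2\le w=o(N)$. If (3) holds, every $2^{-aN}$-admissible run of width $w$ satisfies*

$$
F(\psi_t)\le p^2+2^{-N+o(N)}
\qquad\text{for all}\quad t\le(N/w)^{(a/2-o(1))N}.
$$

*The error terms depend only on $p$, $a$ and the sequence $w(N)$. For monotone runs the conclusion holds with $a=1$.*

We outline the argument here and give the proof in Appendix B. Choose $k$ with $w\ll k\ll N$. Let $V(\boldsymbol\theta)$ be the QNN with one rotation for each Pauli string of weight at most $k$, ordered by weight. It has $2^{o(N)}$ parameters. Near the origin, the mechanism of [1] applies to it: preserving the fidelity forces $\|\boldsymbol\theta\|_1\le r$, where $r=2^{-aN/2+o(N)}$.

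We then absorb each new layer into $V(\boldsymbol\theta)$. Because of the ordering, a Pauli string is only ever commuted with strings that are no heavier. Each commutator therefore at most doubles the weight and costs a factor of order $r$. Passing from weight $w$ to weight $k$ takes $\log(k/w)$ doublings, so each layer leaves a remainder of roughly $r^{\log(k/w)}$. The run stays trapped until these remainders accumulate.

### 3.3 Escaping from the trap

**Theorem 3.** *Let $2\le w=o(N)$, and let $|\psi^*\rangle$ be any state.*

1. *Fix $a\in(0,1]$. For every target with overlap $p$, there is a $2^{-aN}$-admissible run of width $w$ that reaches $F\ge1-1/N$ within $(N/w)^{(a/2+o(1))N}$ layers.*
2. *With probability $1-\mathcal O(1/N)$ over $\mathbb T$, there is a run of width $w$ with strictly increasing fidelity that reaches $F\ge1-1/N$ within $(N/w)^{(1/2+o(1))N}$ layers.*

*Both runs use nearest-neighbour gates on a line. If instead $w\ge cN$ for a constant $c>0$, both lengths are $2^{\mathcal O(N)}$.*

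The proof is in Appendix C. The construction uses exact gradients for all Pauli strings, and we do not claim that a standard optimizer finds it. Combining Lemma 1 with Theorems 2 and 3 gives the sharp rate.

**Corollary 4.** *Fix $f\in(p^2,1)$ and $a\in(0,1]$, and let $2\le w=o(N)$. With probability $1-\mathcal O(1/N)$ in (E1), the shortest monotone run reaching fidelity $f$ has $(N/w)^{(1/2+o(1))N}$ layers. The shortest $2^{-aN}$-admissible run reaching $f$ has $(N/w)^{(a/2+o(1))N}$ layers.*

### 3.4 Implications for the learnability of QNNs

**Preserving a warm start can cost more than discarding it.** Unrestricted circuits reach the target with $\mathcal O(d)$ gates. In (E2), the polynomial-size circuit $CR_yC^\dagger$ reaches it. Monotone runs of constant width need $N^{(1/2-o(1))N}$ layers in both ensembles. Prior information about the target does not remove this obstruction, since Theorem 2 allows the target to be known.

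**Dependence on the layer width.** In (E1), monotone runs of length $\operatorname{poly}(d)$ reach high fidelity when $w=\Omega(N)$ and do not when $w=o(N)$.

**Larger tolerances.** Suppose that (3) holds, $w$ is constant and $1/d\le\eta\le N^{-\omega(1)}$. Then $\eta$-admissible runs gain only $\mathcal O(\eta+d^{-1/2})$ during their first $\eta^{-\omega(1)}$ layers. This is proved at the end of Appendix B.

**Path following.** A sequence of two-qubit gates that starts at $|\psi^*\rangle$ and follows the geodesic to $|\phi\rangle$ within distance $\varepsilon$ is $2\varepsilon$-admissible. For $\varepsilon=2^{-N-1}$ and a pair satisfying (3), it needs $N^{(1/2-o(1))N}$ gates. Hence the gate count in the path following lemma of [10] cannot be improved to $\operatorname{poly}(d,1/\varepsilon)$.

## 4 Conclusion and outlook

For scrambled warm starts and layers of width $w=o(N)$, the traps identified in [1] hold monotone layerwise training for $(N/w)^{(1/2+o(1))N}$ layers, even at infinite precision. For targets from $\mathbb T$, no choice of warm start gives a larger exponent.

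Condition (3) fails for product warm starts, which are fixed by many local gates far from the identity. Their optimal escape length remains open. It would also be useful to find the optimal length for realizable targets at inverse-polynomial tolerance, and to analyze methods that retrain all earlier layers.

## Appendix A: Preliminaries

### A.1 Generators of layers close to the identity

A layer can be close to the identity even when its individual gates are not. It still has a small generator concentrated on low weights.

**Lemma S1.** *Let $B$ be a layer of width $w$ with $b:=N2^{w+2}\beta(B)\le1/4$. Then $B=e^{-iH}$ up to a phase, where $H$ is traceless and Hermitian, and*

$$|H|_\lambda\le2b\lambda\qquad\text{whenever }\lambda\ge1\text{ and }b\lambda\le1/4.$$

**Proof.** Introduce a second copy of the system. Let $S_i$ swap qubit $i$ with its copy, and put

$$
\widetilde S_i=(B\otimes I)S_i(B^\dagger\otimes I),\qquad
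S_{<i}=S_1\cdots S_{i-1},\qquad
O_i=S_{<i}\,\widetilde S_iS_i\,S_{<i}.
$$

Each $O_i$ acts on at most $w+1$ qubits. The product telescopes:

$$
O_1\cdots O_N=(\widetilde S_1\cdots\widetilde S_N)(S_1\cdots S_N)=B\otimes B^\dagger .
$$

The normalized Hilbert–Schmidt norm of $O_i-I$ equals that of the commutator of $(B-\tau(B)I)\otimes I$ with $S_i$, so it is at most $2\beta(B)$. The operator $O_i-I$ has at most $4^{w+1}$ Pauli coefficients. Cauchy–Schwarz gives $|O_i-I|_\lambda\le b\lambda/N$, and therefore

$$|B\otimes B^\dagger-I|_\lambda\le e^{b\lambda}-1.$$

The Pauli terms acting trivially on the second copy sum to $\Delta=\overline{\tau(B)}B-I$. Thus

$$|\Delta|_\lambda\le e^{b\lambda}-1\le1.14\,b\lambda\le0.285.$$

The power series for $\ln(I+\Delta)$ converges, and its $|\cdot|_\lambda$ norm is at most $|\Delta|_\lambda/(1-|\Delta|_\lambda)\le2b\lambda$.

Since $I+\Delta$ is a nonzero scalar multiple of a unitary, this logarithm equals $cI-iH$ with $c\in\mathbb C$ and $H$ traceless Hermitian. The operator $H$ does not depend on $\lambda$, and removing $cI$ does not increase the norm. ∎

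### A.2 Absorbing a layer into a weight-ordered ansatz

Fix $1\le k<N$. List the non-identity Pauli strings of weight at most $k$ as $P_1,\dots,P_K$, in order of non-decreasing weight. Define

$$
V(\boldsymbol\theta)=e^{-i\theta_1P_1}e^{-i\theta_2P_2}\cdots e^{-i\theta_KP_K},
$$

so that the lightest strings stand on the left.

**Lemma S2.** *Let $\alpha\ge0$, and let $H$ be traceless and Hermitian with $\|\boldsymbol\theta\|_1+2|H|_1<2^{-\alpha}/5$. Then*

$$e^{-iH}V(\boldsymbol\theta)=V(\boldsymbol\theta')R$$

*for some $\boldsymbol\theta'$ and some unitary $R$ satisfying*

$$
\|\boldsymbol\theta'\|_1\le\|\boldsymbol\theta\|_1+2|H|_1,\qquad
\|R-I\|\le2k^{-\alpha}[H]_\alpha .
$$

**Proof.** Let $V_{<\mu}$ be the product of the first $\mu-1$ factors of $V$. Define a real-linear map on traceless Hermitian operators by

$$
J_{\boldsymbol\theta}(P_\mu)=V_{<\mu}P_\mu V_{<\mu}^\dagger,\qquad
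J_{\boldsymbol\theta}(P)=VPV^\dagger\quad\text{for }|P|>k.
$$

In both cases a string $P$ is conjugated only by rotations about strings of weight at most $|P|$.

Expand these conjugations in nested commutators. A term of total order $j$ is a multiple of one string, of weight at most $(j+1)|P|\le2^j|P|$. The absolute coefficients of all terms of order $j$ sum to at most $(2\|\boldsymbol\theta\|_1)^j/j!$. On the open set $\|\boldsymbol\theta\|_1<2^{-\alpha}/5$, and for $\alpha'\in\{0,\alpha\}$, this gives

$$
[J_{\boldsymbol\theta}(P)-P]_{\alpha'}
\le\big(e^{2^{\alpha+1}\|\boldsymbol\theta\|_1}-1\big)|P|^{\alpha'}
\le\tfrac12[P]_{\alpha'} .
$$

Both norms are weighted $\ell_1$ norms, so the bound extends from strings to all traceless Hermitian operators. By the Neumann series, $J_{\boldsymbol\theta}^{-1}$ exists and has norm at most $2$ with respect to each of them.

Write

$$J_{\boldsymbol\theta}^{-1}(H)=\sum_\mu\xi_\mu(\boldsymbol\theta)P_\mu+\Xi(\boldsymbol\theta),$$

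where $\Xi$ contains only weights above $k$. Then

$$
\|\boldsymbol\xi\|_1\le2|H|_1,\qquad
\|\Xi\|\le k^{-\alpha}[\Xi]_\alpha\le2k^{-\alpha}[H]_\alpha .
$$

Solve the smooth system $\dot{\boldsymbol\theta}=\boldsymbol\xi(\boldsymbol\theta)$, $\dot R=-i\,\Xi(\boldsymbol\theta)R$, starting from the given $\boldsymbol\theta$ and $R=I$. The first bound keeps the solution in a compact subset of the open set during the time interval $[0,1]$. The product rule gives

$$
(VR)^{\boldsymbol\cdot}=-i\,J_{\boldsymbol\theta}\Big(\sum_\mu\xi_\mu P_\mu+\Xi\Big)VR=-iH\,VR .
$$

Evaluating at time one gives the factorization. Integrating the two bounds gives the estimates. ∎

### A.3 Exact synthesis with small rotations

The next lemma is a form of the identity in [16]. We include a proof to fix the constants.

**Lemma S3.** *Let $Q,Q'$ be anticommuting Pauli strings and $P=\pm iQQ'$. If $0<s\le1/4$ and $|\vartheta|\le s^2$, then $e^{-i\vartheta P}$ is a product of four rotations about $Q$ and $Q'$, with angles of magnitude at most $s$.*

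**Proof.** The operators $\mathbf i=-iQ$, $\mathbf j=-iQ'$ and $\mathbf k=\mathbf i\mathbf j$ satisfy the quaternion relations, and $-iP=\pm\mathbf k$. In the product $e^{x\mathbf i}e^{y\mathbf j}e^{y\mathbf i}e^{x\mathbf j}$, the coefficients of $\mathbf i$ and $\mathbf j$ both equal

$$\tfrac12(\sin2y\cos2x+\sin2x),$$

and the coefficient of $\mathbf k$ is

$$\sin^2x-\sin^2y+\tfrac12\sin2x\sin2y.$$

For $0\le y\le s$, choose $2x=-\arctan(\sin2y)$, so that $|x|\le y$. The product then equals $e^{h(y)\mathbf k}$, where $h$ is continuous, $h(0)=0$, and

$$
\sin h(y)\le-\frac{\sin^22y}{2\sqrt{1+\sin^22y}}\le-y^2 .
$$

Hence $h$ takes every value in $[-s^2,0]$. Exchanging $Q$ and $Q'$ reverses the sign of $\mathbf k$. ∎

Place the qubits on a line. A non-identity string has **level zero** if it is supported within $w$ consecutive qubits. Otherwise, its **level** is the least $j$ for which it equals $\pm iQQ'$ with anticommuting strings $Q,Q'$ of levels below $j$. A level-zero rotation is a layer of width $w$ made of $\mathcal O(w)$ nearest-neighbour gates.

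**Lemma S4.** *Let $2\le w\le N$. Every non-identity string has level at most*

$$\ell=\lceil\log(N/(w-1))\rceil+2.$$

*If $P$ has level $j$, $0<s\le1/4$ and $|\vartheta|\le s$, then $e^{-i\vartheta P}$ is a product of at most $(5/s)^j$ level-zero rotations. Every partial product has the form $E\,e^{-i\vartheta'P}$, with $\vartheta'$ between $0$ and $\vartheta$. Here $E$ is a product of at most $4j$ rotations about strings of level below $j$, with angles of magnitude at most $s$.*

**Proof.** We bound the level in three cases.

First, let the support of $P$ be an interval of length $m>w$. At a middle site, write the factor of $P$ as a product of the other two Pauli matrices, up to a phase. Attach one to the left part of $P$ and the other to the right part. This gives two anticommuting strings supported on intervals of length at most $\lceil(m-1)/2\rceil+1$. By induction, $m-1\le2^j(w-1)$ implies level at most $j$. Thus all strings with interval support have level at most $\ell-2$.

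Next, let $P$ have odd weight. On its support, give $Q$ and $Q'$ the two other Pauli matrices, and elsewhere give both of them $Z$. These strings have full support and anticommute, and their product is proportional to $P$. So $P$ has level at most $\ell-1$.

In the remaining case, $P$ has even weight and its support is not an interval. Choose adjacent sites, one inside and one outside the support. Let $Q'$ be a weight-two string on these sites that anticommutes with $P$. Then $PQ'$ is proportional to a string of odd weight that anticommutes with $Q'$. Hence $P$ has level at most $\ell$.

For the synthesis, use induction on $j$, the case $j=0$ being immediate. Divide $\vartheta$ into $\lceil1/s\rceil$ equal angles and apply Lemma S3 to each. This produces $4\lceil1/s\rceil\le5/s$ rotations of lower level, which we synthesize recursively.

A partial product consists of some completed rotations about $P$, then at most three completed lower-level rotations, and then one lower-level partial product. The last two parts contribute at most $3+4(j-1)+1=4j$ rotations to $E$. ∎

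## Appendix B: Detailed proofs of the lower bound

**Proof of Lemma 1.** Fix $W$. Put $W_0=W-\tau(W)I$ and

$$h(C)=\langle v|C^\dagger W_0C|0^N\rangle=\langle\phi|W|\psi^*\rangle-p\,\tau(W).$$

This function has Haar mean zero and is $2$-Lipschitz in the Hilbert–Schmidt norm.

A real $1$-Lipschitz function of a Haar-random unitary in dimension $d$ deviates from its mean by $x$ with probability at most $2e^{-cdx^2}$, for an absolute constant $c>0$ [18]. Applying this to the real and imaginary parts gives $\mathbb E_{\rm Haar}|h|^{2m}\le(c_1m/d)^m$, with $c_1$ absolute.

Take $m=N^3$. We can write

$$
|h|^{2m}=\operatorname{tr}\big[(W_0^{\otimes m}\otimes W_0^{\dagger\otimes m})\,C^{\otimes2m}A\,C^{\dagger\otimes2m}\big],
\qquad
A=|0^N\rangle\langle v|^{\otimes m}\otimes|v\rangle\langle0^N|^{\otimes m}.
$$

The operator $A$ has trace norm one and $\|W_0\|\le2$. Replacing the Haar measure by a scrambling ensemble therefore changes the expectation by at most $4^md^{-m}$. Markov's inequality gives

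$$\Pr[\,|h|>g/2\,]\le(c_2/N)^{N^3}$$

for an absolute constant $c_2$.

Enumerate the gate positions and approximate each gate to accuracy $1/(N^2d)$. This gives a $1/d$-net, in operator norm, of all circuits with at most $N^2$ gates. The net has $2^{\mathcal O(N^3)}$ elements, and passing to a nearest element changes $h$ by at most $2/d\le g/2$. A union bound completes the proof. ∎

We record two consequences of (3). Since $|\tau(B)|\le1-\beta(B)^2/2$, every layer satisfies

$$
|\langle\phi|B|\psi^*\rangle|\le p-\tfrac p2\beta(B)^2+g. \tag{S1}
$$

Also, (3) gives $|\langle\phi|P|\psi^*\rangle|\le g$ for all strings $P\ne I$. Expanding an arbitrary unitary $W$ in the Pauli basis yields

$$
|\langle\phi|W|\psi^*\rangle|\le p-\tfrac p2\beta(W)^2+g\,|W-I|_1. \tag{S2}
$$

The rest of the argument is deterministic.

**Proposition S5.** *Assume (3), and let $k$ and $K$ be as in Appendix A.2. Put $\Lambda=\max\{K,N^22^{w+2}\}$. Suppose that $d^{-1/2}\le s\le\Lambda^{-7}$, and define*

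$$
\alpha=\log\frac1{\Lambda^6s},\qquad \zeta=\Big(\frac{w+1}{k}\Big)^\alpha .
$$

*For $N\ge N_0(p)$, every $s^2$-admissible run of width $w$ satisfies*

$$
|\langle\phi|\psi_t\rangle|\le p+\frac{8Kg^2}{p}+t\zeta
\qquad\text{for all }t\le s^2/\zeta .
$$

**Proof.** We show by induction that, up to a phase,

$$
|\psi_t\rangle=V(\boldsymbol\theta_t)R_t|\psi^*\rangle,\qquad
\|\boldsymbol\theta_t\|_1\le\Lambda^3s,\qquad
\|R_t-I\|\le t\zeta, \tag{S3}
$$

with $R_t$ unitary. At $t=0$, take $\boldsymbol\theta_0=0$ and $R_0=I$.

Assume (S3) at $t-1$, where $t\zeta\le s^2$. Write $B=B_t$, $\beta=\beta(B)$ and $\boldsymbol\theta=\boldsymbol\theta_{t-1}$. We will use $g\le\Lambda s$ and $\Lambda\ge N^2$. Admissibility gives

$$
|\langle\phi|\psi_t\rangle|\ge\sqrt{p^2-s^2}\ge p-s^2/p. \tag{S4}
$$

*Step 1: the layer has a small generator.* Up to a phase, $|\psi_{t-1}\rangle$ is within $\Lambda^3s+s^2$ of $|\psi^*\rangle$. By (S1) and (S4),

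$$
\tfrac p2\beta^2\le s^2/p+g+\Lambda^3s+s^2=\mathcal O(\Lambda^3s).
$$

Thus $b=N2^{w+2}\beta\le\Lambda\beta=\mathcal O(\Lambda^{5/2}s^{1/2})=\mathcal O(1/\Lambda)$. Lemma S1 gives $B=e^{-iH}$ up to a phase, with $|H|_1\le2\Lambda\beta$.

*Step 2: improving the estimate.* Suppose that $\beta\ge\Lambda^4s$, and put $W=e^{-iH}V(\boldsymbol\theta)$. Then

$$
\beta(W)\ge\beta-\Lambda^3s\ge\beta/2,
$$

and

$$
|W-I|_1\le e^{|H|_1+\|\boldsymbol\theta\|_1}-1\le4\Lambda\beta+2\Lambda^3s\le5\Lambda\beta .
$$

Up to a phase, $W|\psi^*\rangle$ is within $s^2$ of $|\psi_t\rangle$. Hence (S2) and (S4) imply

$$
\tfrac p8\beta^2\le2s^2/p+5\Lambda^2s\beta=\mathcal O(\beta^2/\Lambda^2).
$$

This is impossible for large $N$. Therefore $\beta<\Lambda^4s$ and $b\le\Lambda^5s$.

Now use Lemma S1 with $\lambda=1$ and with $\lambda=2^\alpha$. The second choice is allowed because $2^\alpha\ge\Lambda$ and $b2^\alpha\le1/\Lambda$. Together with (1), this gives

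$$
|H|_1\le2\Lambda^5s,\qquad [H]_\alpha\le\tfrac12(w+1)^\alpha .
$$

*Step 3: absorbing the layer.* We have

$$\|\boldsymbol\theta\|_1+2|H|_1\le5\Lambda^5s<\Lambda^6s/5=2^{-\alpha}/5.$$

Lemma S2 gives $e^{-iH}V(\boldsymbol\theta)=V(\boldsymbol\theta_t)R$, with $\|R-I\|\le\zeta$ and

$$x:=\|\boldsymbol\theta_t\|_1\le5\Lambda^5s\le\frac1{2\sqrt K}.$$

Set $R_t=RR_{t-1}$, so that $\|R_t-I\|\le t\zeta$.

*Step 4: the fidelity confines the new parameters.* The terms of order at least two in the expansion of $V(\boldsymbol\theta_t)$ have $|\cdot|_1$ norm at most $e^x-1-x\le x^2$. Consequently,

$$
|V(\boldsymbol\theta_t)-I|_1\le2x,\qquad
\beta(V(\boldsymbol\theta_t))\ge\|\boldsymbol\theta_t\|_2-x^2\ge\frac{x}{2\sqrt K}.
$$

By (S2),

$$
|\langle\phi|\psi_t\rangle|\le p-\frac{px^2}{8K}+2gx+t\zeta. \tag{S5}
$$

Comparing with (S4) gives

$$\frac{px^2}{8\Lambda}\le2\Lambda sx+\frac{2s^2}{p}.$$

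Thus $x=\mathcal O(\Lambda^2s)$, which is at most $\Lambda^3s$ for large $N$. No constant depends on $t$, so the induction closes. Maximizing the right side of (S5) over $x$ proves the stated bound. ∎

**Proof of Theorem 2.** Take $s=2^{-aN/2}$ and $k=\lfloor N/\log(N/w)\rfloor$. Since $N/w\to\infty$, we have $k=o(N)$ and

$$K\le(3eN/k)^k=2^{o(N)}.$$

Hence $\Lambda=2^{o(N)}$, and Proposition S5 applies with

$$\alpha=(a/2-o(1))N,\qquad \frac{k}{w+1}=(N/w)^{1-o(1)}.$$

For $t\le1/(d\zeta)$, which is at most $s^2/\zeta$, it gives

$$
|\langle\phi|\psi_t\rangle|\le p+\frac{8KN^4}{pd}+\frac1d=p+2^{-N+o(N)} .
$$

Finally, $d=(N/w)^{o(N)}$, so $1/(d\zeta)=(N/w)^{(a/2-o(1))N}$. ∎

**Larger tolerances.** Let $w$ be constant and $1/d\le\eta\le N^{-\omega(1)}$. Take $s=\sqrt\eta$ and

$$k=\Big\lfloor\frac{\log(1/\eta)}{24\log(4N)}\Big\rfloor\longrightarrow\infty.$$

Since $K\le(4N)^k$, we have $\Lambda\le\eta^{-1/24}$. Therefore $s\le\Lambda^{-7}$, $\alpha\ge\frac14\log(1/\eta)$ and $\zeta=\eta^{\omega(1)}$. Moreover, $Kg^2\le N^4d^{-23/24}\le d^{-1/2}$. Proposition S5 bounds the gain by $\mathcal O(\eta+d^{-1/2})$ for all $t\le\eta/\zeta=\eta^{-\omega(1)}$, as stated in Section 3.4.

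## Appendix C: Detailed proofs of the upper bound

For a state $|\psi\rangle$, define the gradients

$$\gamma_P=\frac{\partial}{\partial\vartheta}F(e^{-i\vartheta P}\psi)\Big|_{\vartheta=0}.$$

If $\Psi$ and $\Phi$ are the projectors onto $|\psi\rangle$ and $|\phi\rangle$, then $\gamma_P=-i\operatorname{tr}(P(\Psi\Phi-\Phi\Psi))$. Orthogonality of the Pauli strings gives

$$
\sum_P\gamma_P^2=2d\,F(\psi)\big(1-F(\psi)\big). \tag{S6}
$$

For any ordered product of rotations, we also have

$$
F\Big(\prod_je^{-i\vartheta_jQ_j}\psi\Big)\ge F(\psi)+\sum_j\vartheta_j\gamma_{Q_j}-2\Big(\sum_j|\vartheta_j|\Big)^2. \tag{S7}
$$

To see this, multiply all angles by $x\in[0,1]$ and put $\sigma=\sum_j|\vartheta_j|$. The first two derivatives of the overlap with $|\phi\rangle$ have magnitude at most $\sigma$ and $\sigma^2$. The second derivative of the fidelity therefore has magnitude at most $4\sigma^2$, and Taylor's theorem applies.

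**Proposition S6.** *Let $F(\psi)\ge p^2$, $0<\eta\le1$ and $2\le w\le N$, and let $\ell$ be as in Lemma S4. There is a sequence of at most*

$$
\max\{N^2d,\ 81\ell^2/\eta\}\cdot\big(45\ell/\sqrt\eta\big)^\ell \tag{S8}
$$

*level-zero rotations that takes $|\psi\rangle$ to fidelity at least $1-8/(pN)^2$. Every intermediate fidelity is at least $F(\psi)-\eta$.*

**Proof.** Put $s=\sqrt\eta/(9\ell)$ and $\delta=\min\{s,1/(N\sqrt d)\}$. We proceed in rounds, evaluating all gradients at the start of the round.

Among the strings with $|\gamma_P|\ge4\delta$, choose one of **lowest level**. Apply the rotation about $P$ by the angle $\delta\operatorname{sign}\gamma_P$, synthesized by Lemma S4 with parameter $s$. Stop when no such string exists.

By (S7), a completed round gains at least $4\delta^2-2\delta^2=2\delta^2$. There are thus at most $1/(2\delta^2)$ rounds, each with at most $(5/s)^\ell$ rotations. This proves (S8).

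Within a round, every partial product has the form $E\,e^{-i\vartheta'P}$, with $\vartheta'\gamma_P\ge0$ and $|\vartheta'|\le s$. The at most $4\ell$ strings in $E$ have lower level than $P$, so their gradients have magnitude below $4\delta\le4s$. By (S7), the fidelity falls below its value at the start of the round by at most

$$
16\ell s^2+2(4\ell+1)^2s^2\le66\ell^2s^2<\eta .
$$

At termination, (S6) gives $2dF(1-F)\le16\delta^2d^2\le16d/N^2$. Since $F\ge p^2$, it follows that $1-F\le8/(pN)^2$. ∎

**Proof of Theorem 3.** For part 1, apply Proposition S6 to $|\psi^*\rangle$ with $\eta=2^{-aN}$. The logarithm of (S8) is at most

$$
\mathcal O(N)+\ell\big(aN/2+\mathcal O(\log N)\big).
$$

For $w=o(N)$, this is $(a/2+o(1))N\log(N/w)$. For $w\ge cN$, it is $\mathcal O(N)$. The final fidelity exceeds $1-1/N$ for large $N$.

For part 2, we first gain a small margin. Choose a Pauli matrix $Q$ on the first qubit with $\langle\psi^*|Q|\psi^*\rangle^2\le1/3$. Its gradient at $|\psi^*\rangle$ is

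$$\gamma_Q=2pq\operatorname{Im}\langle\psi^\perp|Q|\psi^*\rangle .$$

The component of $Q|\psi^*\rangle$ orthogonal to $|\psi^*\rangle$ has norm at least $\sqrt{2/3}$. A coordinate of a uniform point on the real sphere $S^{2d-3}$ has density $\mathcal O(\sqrt d)$. Hence $|\gamma_Q|\ge4/(N\sqrt d)$ with probability $1-\mathcal O(1/N)$.

On this event, rotate about $Q$ by $\operatorname{sign}(\gamma_Q)/(N\sqrt d)$. By (S7), the fidelity becomes at least $p^2+2/(N^2d)$. Continue with Proposition S6, taking $\eta=1/(N^2d)$. We obtain states

$$|\chi_0\rangle=|\psi^*\rangle,\qquad |\chi_t\rangle=G_t|\chi_{t-1}\rangle\quad(1\le t\le T),$$

where each $G_t$ is a level-zero rotation. They satisfy $F(\chi_t)>p^2$ for $t\ge1$ and $F(\chi_T)\ge1-1/N$. The length $T$ obeys the estimate of part 1 with $a=1$.

It remains to make the fidelity increase at every step. Choose numbers

$$p^2<f_1<\dots<f_{T-1}<\min_{1\le t\le T}F(\chi_t).$$

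Let $u\in\mathrm{SU}(2)$ act on the first qubit. This group is the unit sphere in the four-dimensional real span of $I,iX,iY,iZ$. The map $u\mapsto\langle\phi|u|\chi_t\rangle$ is real-linear with values in $\mathbb C$, so it vanishes somewhere on that sphere. At $u=I$ the fidelity exceeds $f_t$. By connectedness, some $u_t$ satisfies $F(u_t\chi_t)=f_t$.

Set $u_0=u_T=I$ and

$$B_t=u_t\,G_t\,u_{t-1}^\dagger .$$

If $G_t$ acts on the first qubit, then $B_t$ acts within the same $w$ qubits. Otherwise, $B_t$ is the tensor product of $G_t$ and a one-qubit gate. In both cases it is a nearest-neighbour layer of width $w$. The resulting run has the strictly increasing fidelities $p^2,f_1,\dots,f_{T-1},F(\chi_T)$. ∎
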